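# The Optimal Measurement Rate–Error Tradeoff for Reliable Recovery of Compressible Signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, with its leading constant, the smallest squared error with which a compressible vector in $\mathbb R^n$ can be reliably estimated from $m$ noiseless non-adaptive linear measurements, where $m\to\infty$ and $m=o(n)$. The minimum is over all random matrices and all decoders. Writing $R=m/\log(n/m)$, we call recovery reliable if each signal has failure probability at most $\delta$, where $1+R\ll\log(1/\delta)\ll m$. For the unit $\ell_p$ ball, $0<p\le2$, the optimal error is asymptotic to
$$(1-e^{-p/R})^{2/p}\big/(1-e^{-2/R}),$$
which equals $\tanh(1/(2R))$ for $p=1$. We also treat every closed signal class that is monotone in the best-term approximation errors. At all but countably many fixed rates, its optimal error is the energy of its largest geometric sequence with ratio $e^{-1/R}$. Gaussian matrices attain these values with an exhaustive partial support search that does not know the class. The reliability condition cannot be dropped: as $R\to\infty$, the minimax expected squared error on the $\ell_1$ ball lies asymptotically between $1/(2\pi R)$ and $2/(\pi^2R)$.

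*Index Terms*— Compressive sensing, measurement rate, partial support recovery, minimax error, self-similarity.

## 1. INTRODUCTION

A signal can be estimated accurately without locating all of its entries. Blasco-Serrano, Zachariah, Sundman, Thobaben and Skoglund [1, 2] quantified this using the multiple-access view of support recovery [3]. They decode the large entries, treat the others as noise, and obtain an achievable tradeoff between measurement rate and error. This raises the question of what the best tradeoff is when the amplitudes are unknown and both the matrix and the decoder may be chosen freely.

The question matters most for compressible signals, whose support can only ever be recovered in part. For the standard model, the $\ell_p$ ball, the classical results show that random matrices are optimal up to constant factors for uniform recovery when $p\le1$ [4, 5, 6, 7]. An exact constant is known for one particular method, $\ell_1$ penalization with a Gaussian matrix [8].

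We find the exact tradeoff for reliable recovery. The main step is a converse for arbitrary matrices. Channel capacity bounds do not apply directly, since there is no noise and no power constraint, and the undecoded entries need not look Gaussian. We use instead a random signal whose tail is a scaled copy of the whole signal. The unknown entropy of the interference then cancels against the unknown entropy of the measurements.

*Notation:* Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th unit vector. We identify $\mathbb R^n$ with the first $n$ coordinates of $\ell_2$. The restriction of $x$ to a set $\mathcal S$ is $x_{\mathcal S}$. The norm of $x$ after its $j$ largest entries in magnitude are deleted is $\sigma_j(x)$. We write $a\ll b$ for $a=o(b)$.

## 2. PROBLEM FORMULATION

Throughout, $n\to\infty$, $m\to\infty$ and $m=o(n)$. The measurement rate and its inverse are
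$$R=\frac{m}{\log(n/m)},\qquad \rho=\frac1R .$$
For $m=n^{o(1)}$, $R$ is asymptotic to the rate $m/\log n$ of [1].

A *scheme* consists of a random seed $\omega$, a matrix $\Phi=\Phi(\omega)\in\mathbb R^{m\times n}$ and a measurable decoder $d$. For a signal $x\in\mathbb R^n$ it produces
$$Y=\Phi x+Z,\qquad \hat X=d(Y,\omega),$$
where $Z\sim\mathcal N(0,P_zI)$ is independent of $\omega$. Except in Theorem 1 and its proof, $P_z=0$. A fixed matrix with uniformly placed signal entries, as in [1], corresponds to the scheme that permutes the columns at random.

For $\mathcal K\subset\ell_2$, let $D_n(\mathcal K,\delta)$ be the infimum of all $D$ for which some scheme satisfies
$$\Pr\big(\|\hat X-x\|^2>D\big)\le\delta\quad\text{for every }x\in\mathcal K\cap\mathbb R^n .$$
Our reliability condition is
$$1+R\ll\log(1/\delta)\ll m. \tag{1}$$
Such $\delta$ always exist. At a fixed rate, which is the regime of [1], the left inequality only says that $\delta\to0$.

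Write $x'\preceq x$ if $\sigma_j(x')\le\sigma_j(x)$ for all $j\ge0$, so that $x'$ is at least as compressible as $x$. A class $\mathcal K$ is *monotone* if $x'\preceq x\in\mathcal K$ implies $x'\in\mathcal K$. Every class defined by upper bounds on the $\sigma_j$ is monotone. For $0<p\le2$, so is
$$\mathcal K_{k,p}=\{x:\ \|x-u\|_p\le1\text{ for some $k$-sparse }u\}$$
(see Section 4.3). The class $\mathcal K_{0,p}$ is the unit $\ell_p$ ball.

The extremal signals will be the geometric sequences
$$g_\lambda=\sqrt{1-e^{-2\lambda}}\,(1,e^{-\lambda},e^{-2\lambda},\dots),\qquad \sigma_j(g_\lambda)=e^{-\lambda j}.$$

## 3. MAIN RESULTS

Let $\Pi_{\mathcal S}$ be the orthogonal projection onto the span of the columns $\Phi_{\mathcal S}$. Given $\lambda>0$ and an integer $J\geq1$, our decoder selects
$$\hat{\mathcal S}\in\arg\min_{|\mathcal S|\le J}\ e^{\lambda|\mathcal S|}\,\|Y-\Pi_{\mathcal S}Y\| \tag{2}$$
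and returns the least squares estimate supported on $\hat{\mathcal S}$.

**Theorem 1 (achievability).** *Fix $\eta>0$, and let $\lambda=(1+\eta)/R$, $J=o(m)$ and $\delta=e^{-o(m)}$. Let $\Phi$ have i.i.d. $\mathcal N(0,1)$ entries. For $x\in\mathbb R^n$ and $P_z\ge0$, put $\tau_j^2=\sigma_j(x)^2+P_z$. With probability at least $1-\delta$, decoder (2) satisfies*
$$\|\hat X-x\|^2+P_z\le(1+o(1))\min_{0\le j\le J}e^{2\lambda j}\tau_j^2 \tag{3}$$
*and*
$$\|\hat X-x\|^2+P_z\le(1+o(1))\,\tau_{j^*}^2, \tag{4}$$
*where $j^*$ is any minimizer of $e^{(1+2\eta)j/R}\tau_j$ over $0\le j\le J$. The $o(1)$ terms do not depend on $x$ or $P_z$.*

The rate condition of [1, Proposition 1], for a partial support of fixed size $\ell\le J$, implies $j^*\ge\ell$ when $\eta$ is small. Thus (4) attains the tradeoff of [1] in probability, without choosing a power fraction or knowing the noise level.

Our main theorem gives a lower bound of the same form as (3) for every matrix and decoder.

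**Theorem 2 (converse).** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the following holds for all large $n$. Let $x\in\ell_2$ satisfy*
$$t:=\inf_{j\ge0}e^{(1-\varepsilon)j/R}\sigma_j(x)>0 .$$
*Then for every scheme there is a signal $x'\in\mathbb R^n$ with $x'\preceq x$ on which*
$$\Pr\big(\|\hat X-x'\|>(1-\varepsilon)t\big)\ge e^{-C_\varepsilon(1+R)}.$$

The bound also holds with noise, since $Z$ can be included in the seed. Together, the two theorems determine the optimal tradeoff.

**Corollary 1 (monotone classes).** *Let $\mathcal K\subset\ell_2$ be nonempty, closed and monotone, and define*
$$D_{\mathcal K}(r)=\sup\{t^2:\ t\,g_{1/r}\in\mathcal K\}\in[0,\infty].$$
*If (1) holds, $R\to R_0\in(0,\infty)$, and $D_{\mathcal K}$ is continuous at $R_0$, then $D_n(\mathcal K,\delta)\to D_{\mathcal K}(R_0)$.*

The function $D_{\mathcal K}$ is nonincreasing, so at most countably many rates are excluded. For the standard classes, the rate need not converge or stay bounded.

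**Corollary 2 ($\ell_p$ balls and instance optimality).** *Fix $0<p\le2$ and let $0\le k=O(R)$. Under (1),*
$$D_n(\mathcal K_{k,p},\delta)=(1+o(1))\ e^{2k/R}\ \frac{(1-e^{-p/R})^{2/p}}{1-e^{-2/R}}. \tag{5}$$
*In particular, the optimal error on the $\ell_1$ ball is $(1+o(1))\tanh(1/(2R))$.*

Three consequences are worth noting.

First, one scheme is optimal for all of these classes simultaneously. It uses a Gaussian matrix and decoder (2), with $\eta\to0$ sufficiently slowly and
$$J=\Big\lceil m\big/\sqrt{\log(n/m)}\Big\rceil. \tag{6}$$

Second, this decoder commutes with scaling. Hence the square root of (5) is asymptotically the best constant $C$ in the guarantee
$$\|\hat X-x\|\le C\min_{u\ k\text{-sparse}}\|x-u\|_p$$
at failure probability $\delta$.

Third, for $k=0$ and $R\to\infty$, (5) is asymptotic to $(p/2)^{2/p}(2/R)^{2/p-1}$. For $p\le1$, optimally tuned $\ell_1$ penalization has worst-case error $(2/R)^{2/p-1}$ when $m/n\to0$ slowly [8]. The optimum is smaller by a factor of $4$ for $p=1$ and $256$ for $p=1/2$. For example, squared error $0.01$ on the $\ell_1$ ball requires $R\approx50$, whereas the formula of [8] gives $R\approx200$.

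Our last result shows that the left inequality in (1) marks a change in the answer.

**Theorem 3 (lower reliability).** *Let $R\to\infty$, and let $\mathrm{mse}_n$ be the infimum over all schemes of $\sup_{\|x\|_1\le1}\mathbb E\|\hat X-x\|^2$. Then*
$$\frac1{2\pi}\le\liminf R\cdot\mathrm{mse}_n\le\limsup R\cdot\mathrm{mse}_n\le\frac2{\pi^2}.$$
*Moreover, for every $\varepsilon>0$ there is $c>0$ such that $D_n(\mathcal K_{0,1},e^{-cR})\le(2/\pi^2+\varepsilon)/R$ for all large $n$.*

These constants are about $0.159$ and $0.203$, while the constant under (1) is $1/2$.

## 4. PROOFS

### 4.1. Partial Support Recovery

For $|\mathcal S|\le J$, define
$$V_{\mathcal S}=\Phi x_{\mathcal S^c}+Z,\qquad \tau(\mathcal S)^2=\|x_{\mathcal S^c}\|^2+P_z,\qquad \operatorname{res}(\mathcal S)=\|Y-\Pi_{\mathcal S}Y\|.$$
The vector $V_{\mathcal S}\sim\mathcal N(0,\tau(\mathcal S)^2I)$ is independent of $\Phi_{\mathcal S}$, and $\operatorname{res}(\mathcal S)=\|(I-\Pi_{\mathcal S})V_{\mathcal S}\|$.

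**Lemma 1.** *In the setting of Theorem 1, with probability at least $1-\delta$,*
$$e^{\lambda|\hat{\mathcal S}|}\tau(\hat{\mathcal S})\le(1+o(1))\,e^{\lambda j}\tau_j\quad\text{for all }j\le J, \tag{7}$$
$$\|(\hat X-x)_{\hat{\mathcal S}}\|\le o(1)\,\tau(\hat{\mathcal S}). \tag{8}$$
*The $o(1)$ terms do not depend on $x$, $P_z$ or $j$.*

*Proof.* We use the following standard bounds.

- If $\chi_d$ is the norm of a standard Gaussian vector in $\mathbb R^d$, then $\Pr(\pm(\chi_d-\sqrt d)>2\sqrt u)\le e^{-u}$ [21]. Also $\Pr(\chi_d^2\le ad)\le(ea)^{d/2}$, by Chernoff's bound.
- The projection of a uniform unit vector in $\mathbb R^m$ onto a fixed subspace of codimension $s\ge1$ has norm at most $a$ with probability at most $a^{m-s}(em/s)^{s/2}$. This follows from [22, Lemma 2.2].
- The least singular value of an $m\times s$ standard Gaussian matrix is below $\sqrt m-\sqrt s-a$ with probability at most $e^{-a^2/2}$ [23].

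Let $L=\lceil\sqrt{Jm}\rceil$, so that $J\ll L\ll m$. Let $\mathcal H$ index the $L$ largest entries of $x$. For a set $\mathcal S$ of size $s\le J$, put $\mathcal F=\mathcal S\setminus\mathcal H$ and $f=|\mathcal F|$. Each entry outside $\mathcal H$ has square at most $\sigma_J(x)^2/(L-J)$, and $\tau(\mathcal S)\ge\sigma_J(x)$. Therefore
$$\|x_{\mathcal F}\|\le o(1)\,\tau(\mathcal S),\qquad \tau(\mathcal S\cap\mathcal H)=(1+o(1))\,\tau(\mathcal S). \tag{9}$$

At most $2^L(n/m)^f(em/J)^J$ sets have a given value of $f$. Define
$$\kappa=\frac1m\log\frac{7(J+1)2^L(em/J)^J}{\delta}=o(1),\qquad u_{\mathcal S}=m(\rho f+\kappa).$$
Then $7\sum_{\mathcal S}e^{-u_{\mathcal S}}\le\delta$. With probability at least $1-\delta$, the following therefore hold for all $|\mathcal S|\le J$:
$$\begin{aligned}
&\text{(a)}\quad \big|\operatorname{res}(\mathcal S)-\tau(\mathcal S)\sqrt{m-s}\big|\le2\tau(\mathcal S)\sqrt{u_{\mathcal S}},\\
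&\text{(b)}\quad \operatorname{res}(\mathcal S)\ge\tau(\mathcal S)\sqrt{m-s}\ e^{-1/2-u_{\mathcal S}/(m-s)},\\
&\text{(c)}\quad \operatorname{res}(\mathcal S)\ge\|V_{\mathcal S}\|\,e^{-(u_{\mathcal S}+\kappa m)/(m-s)},\\
&\text{(d)}\quad \|\Phi x_{\mathcal F}\|\le\|x_{\mathcal F}\|\,(\sqrt m+2\sqrt{u_{\mathcal S}}),\\
&\text{(e)}\quad \|\Pi_{\mathcal S}V_{\mathcal S}\|\le\tau(\mathcal S)(\sqrt s+2\sqrt{u_{\mathcal S}}),\\
&\text{(f)}\quad s_{\min}(\Phi_{\mathcal S})\ge\sqrt m-\sqrt s-2\sqrt{u_{\mathcal S}}\quad\text{if }s\ge1.
\end{aligned}$$
In particular, (a) gives
$$\operatorname{res}(\mathcal T)=(1+o(1))\sqrt m\,\tau(\mathcal T)\quad\text{for }\mathcal T\subset\mathcal H,\ |\mathcal T|\le J. \tag{10}$$

Now take $\mathcal S=\hat{\mathcal S}$. If $\tau(\mathcal S)=0$, then $\hat X=x$ almost surely and both claims hold. Otherwise, compare $\mathcal S$ with $\mathcal S\cap\mathcal H$ in (2). By (9) and (10),
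$$\operatorname{res}(\mathcal S)\le(1+o(1))\,e^{-(1+\eta)\rho f}\sqrt m\,\tau(\mathcal S). \tag{11}$$
Together with (b), this gives $(\eta-o(1))\rho f\le\frac12+o(1)$, so $u_{\mathcal S}=O(m)$. It then follows from (d), (9) and (10) that
$$\|V_{\mathcal S}\|\ge\operatorname{res}(\mathcal S\cap\mathcal H)-\|\Phi x_{\mathcal F}\|\ge(1-o(1))\sqrt m\,\tau(\mathcal S).$$
Combining this with (c) and (11) gives $(\eta-o(1))\rho f\le o(1)$. Thus $u_{\mathcal S}=o(m)$.

By (a), we now have $\operatorname{res}(\mathcal S)=(1+o(1))\sqrt m\,\tau(\mathcal S)$. Comparing $\mathcal S$ in (2) with the set of the $j$ largest entries, and using (10), proves (7). The least squares error on $\mathcal S$ is at most $\|\Pi_{\mathcal S}V_{\mathcal S}\|/s_{\min}(\Phi_{\mathcal S})$, so (e) and (f) prove (8). ∎

*Proof of Theorem 1.* By (8), $\|\hat X-x\|^2+P_z\le(1+o(1))\tau(\hat{\mathcal S})^2$. Hence (7) gives (3), and it gives (4) if $\tau_{j^*}=0$.

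Otherwise, put $\mu=(1+2\eta)\rho$, $s=|\hat{\mathcal S}|$ and $\Delta=\log(\tau(\hat{\mathcal S})/\tau_{j^*})$. Since $\tau(\hat{\mathcal S})\ge\tau_s$, the choice of $j^*$ implies $\Delta\ge\mu(j^*-s)$. By (7),
$$\Delta\le\lambda(j^*-s)+o(1)\le(\lambda/\mu)\Delta+o(1).$$
As $\lambda/\mu<1$ is constant, $\Delta\le o(1)$, which proves (4). ∎

### 4.2. The Converse

The following lemma takes the place of a capacity bound.

**Lemma 2.** *Let $T$ take finitely many values, and let $Y=\psi(T)+\theta Y'$ in $\mathbb R^m$, with $0<\theta<1$. Suppose that $Y'$ is bounded, independent of $T$, and distributed as $Y$. Then $I(T;Y)\le m\log(1/\theta)$.*

*Proof.* Let $G$ be an independent standard Gaussian vector, and let $\mathsf h$ denote differential entropy. For $\zeta>0$,
$$\begin{aligned}
I(T;Y+\zeta G)&=\mathsf h(Y+\zeta G)-\mathsf h(\theta Y'+\zeta G)\\
&=\mathsf h(Y+\zeta G)-\mathsf h\big(Y+(\zeta/\theta)G\big)+m\log(1/\theta).
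\end{aligned}$$
Adding independent noise cannot decrease entropy, so this is at most $m\log(1/\theta)$. Let $\zeta\to0$ and use the lower semicontinuity of mutual information. ∎

*Proof of Theorem 2.* Fix a scheme, and let $\delta$ be the supremum of the stated failure probability over all $x'\preceq x$ in $\mathbb R^n$. We show that if $\delta$ were too small, repeated use of the decoder would extract more information than Lemma 2 allows.

*Step 1: a self-similar signal.* Set
$$\lambda=(1-\varepsilon)\rho,\qquad W=\Big\lceil\frac{\log(4/\varepsilon)}{\lambda}\Big\rceil,\qquad B=\lceil4/\varepsilon\rceil W,\qquad \theta=e^{-\lambda B}\le\frac\varepsilon4 .$$
Then $B=O_\varepsilon(1+R)=o(m)$, so $N=\lfloor n/B\rfloor\ge n/m$ for large $n$.

Choose $B$ disjoint blocks of $N$ coordinates, numbered $0,\dots,B-1$. For every integer $i\ge0$, let $T_i$ be uniform on block $i\bmod B$. These positions are independent of each other and of $\omega$. Put $a_i=e^{-\lambda i}$. For $\mathcal A\subset\{0,\dots,B-1\}$, define
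$$X^{\mathcal A}=\sum_{i\ge0,\ i\notin\mathcal A}a_ie_{T_i},\qquad b_{\mathcal A}^2=\sum_{i\ge0,\ i\notin\mathcal A}a_i^2 .$$

Let $T=(T_0,\dots,T_{B-1})$ and $Y=\Phi X^{\emptyset}$. The terms with $i\ge B$ form $\theta$ times a copy of $X^\emptyset$ that is independent of $T$. Applied conditionally on $\omega$, Lemma 2 gives $I(T;Y\mid\omega)\le m\lambda B\le(1-\varepsilon)B\log N$. Hence
$$H(T\mid Y,\omega)\ge\varepsilon B\log N. \tag{12}$$

*Step 2: every remainder is admissible after rescaling.* Successive amplitudes in a block decrease by the factor $\theta$. Thus, for any index set $\mathcal I$,
$$\Big\|\sum_{i\in\mathcal I}a_ie_{T_i}\Big\|^2\le(1-\theta)^{-2}\sum_{i\in\mathcal I}a_i^2 . \tag{13}$$
List the indices outside $\mathcal A$ as $i_0<i_1<\cdots$. Since $i_{r+j}\ge i_r+j$,
$$\sum_{r\ge j}a_{i_r}^2\le e^{-2\lambda j}b_{\mathcal A}^2 . \tag{14}$$
With $c_{\mathcal A}=(1-\theta)t/b_{\mathcal A}$, these inequalities give
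$$\sigma_j(c_{\mathcal A}X^{\mathcal A})\le te^{-\lambda j}\le\sigma_j(x)\quad\text{for all }j.$$
So $c_{\mathcal A}X^{\mathcal A}\preceq x$ for every choice of positions.

Define $U^{\mathcal A}=d(c_{\mathcal A}\Phi X^{\mathcal A},\omega)/c_{\mathcal A}$. By a union bound, with probability at least $1-2^B\delta$,
$$\|U^{\mathcal A}-X^{\mathcal A}\|\le\frac{1-\varepsilon}{1-\theta}\,b_{\mathcal A}\le\Big(1-\frac\varepsilon2\Big)b_{\mathcal A}\quad\text{for all }\mathcal A. \tag{15}$$

*Step 3: each estimate reveals some positions.* Assume (15), and let $|\mathcal A|\le B-W$. The indices $i_0,\dots,i_{W-1}$ are less than $B$, so their positions lie in distinct blocks. Let $\mathcal P$ be the set of these positions.

All amplitudes are positive, so (14) gives
$$\|X^{\mathcal A}_{\mathcal P}\|\ge(1-e^{-2\lambda W})^{1/2}\,b_{\mathcal A}\ge(1-\varepsilon/4)\,b_{\mathcal A}.$$
By (13) and (15),
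$$\|U^{\mathcal A}_{\mathcal P}\|\ge\varepsilon b_{\mathcal A}/4,\qquad \|U^{\mathcal A}\|\le3b_{\mathcal A}. \tag{16}$$

Rank the coordinates of $U^{\mathcal A}$ by decreasing magnitude, breaking ties by index, and put $M=\lfloor144/\varepsilon^2\rfloor+1$. We claim that, for some $r\ge1$, at least $r$ elements of $\mathcal P$ have rank at most $Mr$.

Suppose not. Then, for each $r\le W$, the $r$th element of $\mathcal P$ in this order has rank greater than $Mr$. Its squared value is at most the mean squared value over ranks $M(r-1)+1,\dots,Mr$. Summing over $r$ gives $\|U^{\mathcal A}_{\mathcal P}\|^2\le\|U^{\mathcal A}\|^2/M$, which contradicts (16).

*Step 4: a short description of $T$.* On the event (15), we describe $T$ to an observer who knows $(Y,\omega)$. Start with $\mathcal A=\emptyset$. Knowing $T_i$ for $i\in\mathcal A$, the observer computes
$$\Phi X^{\mathcal A}=Y-\sum_{i\in\mathcal A}a_i\Phi e_{T_i},$$
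and hence $U^{\mathcal A}$. We supply the integer $r$ from Step 3 and the ranks of $r$ elements of $\mathcal P$ among $1,\dots,Mr$. Given $r$, there are at most $\binom{Mr}{r}\le(eM)^r$ choices.

The block of each revealed position identifies its index $i<B$, and these indices are added to $\mathcal A$. We repeat until $|\mathcal A|>B-W$, and then supply the remaining positions directly.

There are at most $2^B$ sequences of positive integers with sum at most $B$. Thus, on (15), $T$ belongs to a list determined by $(Y,\omega)$ of size at most $(2eM)^BN^W$. Fano's inequality for lists gives
$$H(T\mid Y,\omega)\le\log2+B\log(2eM)+W\log N+2^B\delta\,B\log N .$$
Compare this with (12) and divide by $B\log N$. For large $n$,
$$\varepsilon\le\frac{\log(4eM)}{\log N}+\frac WB+2^B\delta\le\frac\varepsilon2+2^B\delta .$$
Therefore $\delta\ge\varepsilon2^{-B-1}$, and some $x'$ has failure probability at least $\varepsilon2^{-B-2}\ge e^{-C_\varepsilon(1+R)}$. ∎

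### 4.3. The Optimal Tradeoff

From now on $J$ is given by (6), so $J=o(m)$ and $\rho J\to\infty$. Let $g_\lambda^{[J]}$ consist of the first $J+1$ entries of $g_\lambda$. For $t\geq0$, the definitions give
$$t\le\min_{j\le J}e^{\lambda j}\sigma_j(x)\quad\Longrightarrow\quad t\,g_\lambda^{[J]}\preceq x. \tag{17}$$

*Proof of Corollary 1.* Let $r>R_0$ and $t\,g_{1/r}\in\mathcal K$ with $t>0$. For small $\varepsilon$ and large $n$ we have $(1-\varepsilon)/R\ge1/r$. Theorem 2 with $x=t\,g_{1/r}$, together with (1), gives $D_n(\mathcal K,\delta)\ge(1-\varepsilon)^2t^2$. Hence $\liminf D_n\ge D_{\mathcal K}(r)$.

Now let $r<R_0$, and choose $\eta$ so that $(1+\eta)/R\le1/r$ for large $n$. Suppose that $\limsup D_n>t^2$. By (3), for infinitely many $n$ some $x\in\mathcal K$ satisfies $\min_{j\le J}e^{j/r}\sigma_j(x)\ge t$. By (17), $t\,g_{1/r}^{[J]}\in\mathcal K$ for arbitrarily large $J$. Since $\mathcal K$ is closed, $t\,g_{1/r}\in\mathcal K$. Hence $\limsup D_n\le D_{\mathcal K}(r)$.

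Let $r\to R_0$ in both bounds. ∎

*Proof of Corollary 2.* We first check monotonicity. For $u>0$,
$$\sum_i\min(x_i^2,u)=\min_{j\ge0}\big(ju+\sigma_j(x)^2\big).$$
For $0<p<2$, integrating the left side against $u^{p/2-2}\,du$ gives a positive constant times $\|x\|_p^p$. So $x'\preceq x$ implies $\|x'\|_p\le\|x\|_p$. For $p=2$ this is immediate. Deleting the $k$ largest entries replaces $\sigma_j$ by $\sigma_{j+k}$, and so preserves $\preceq$. Thus $\mathcal K_{k,p}$ is monotone.

Summing a geometric series shows that $t\,g_\lambda\in\mathcal K_{k,p}$ if and only if
$$t^2\le Q(\lambda):=e^{2k\lambda}\,\frac{(1-e^{-p\lambda})^{2/p}}{1-e^{-2\lambda}} .$$
Theorem 2 and (1) therefore give $D_n\ge(1-\varepsilon)^2Q((1-\varepsilon)\rho)$ for large $n$.

For $\lambda=(1+\varepsilon)\rho$ and $x\in\mathcal K_{k,p}$, (17) and the truncated series give
$$\min_{j\le J}e^{2\lambda j}\sigma_j(x)^2\le\frac{Q(\lambda)}{(1-e^{-p\lambda(J+1-k)})^{2/p}}=(1+o(1))\,Q(\lambda). \tag{18}$$
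By (3), $D_n\le(1+o(1))Q((1+\varepsilon)\rho)$.

Finally, $1-e^{-u}$ is increasing and concave and vanishes at zero, and $k\rho=O(1)$. Hence $Q((1\pm\varepsilon)\rho)/Q(\rho)=1+O(\varepsilon)$ uniformly in $n$. Let $\varepsilon\to0$. ∎

### 4.4. MSE Performance

*Proof of the upper bounds in Theorem 3.* Fix $\varepsilon\in(0,1)$ and $\Lambda>1$. Constants below may depend on both. Draw $v_1,\dots,v_n$ independently with density
$$\frac1{\alpha(1+v^2)}\ \text{ on }[1/\Lambda,\Lambda],\qquad \alpha=\arctan\Lambda-\arctan(1/\Lambda).$$
Multiply column $i$ of a Gaussian matrix by $v_i$. This amounts to measuring the vector with entries $\tilde x_i=v_ix_i$. Estimate $\tilde x$ by (2) with $\lambda=(1+\varepsilon)\rho$, and divide coordinate $i$ of the result by $v_i$.

Let $\|x\|_1\le1$. Apply Lemma 1 to $\tilde x$, conditionally on $v$, with $\delta=e^{-R}$. Put $\tau=\|\tilde x_{\hat{\mathcal S}^c}\|$. Since $\|\tilde x\|_1\le\Lambda$, (7), (8) and (18) give
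$$e^{2\lambda|\hat{\mathcal S}|}\tau^2=O(\rho),\qquad \|\hat X-x\|^2\le\|x_{\hat{\mathcal S}^c}\|^2+o(\rho).$$
If $\tau=0$ or $|\hat{\mathcal S}|>J/2$, then $\|x_{\hat{\mathcal S}^c}\|^2\le\Lambda^2\tau^2=o(\rho)$. Assume that neither holds.

Let $\vartheta$ be the least multiple of $\varepsilon\rho$ that is at least $(1+\varepsilon)\sqrt{2\lambda}\,\tau$. Then $\vartheta=O(\rho)$, so $\vartheta$ lies in a deterministic set of $O(1)$ values. Define
$$\mathcal G=\{i\notin\hat{\mathcal S}:|\tilde x_i|\ge\vartheta\},\qquad \beta=\|\tilde x_{\mathcal G}\|^2/\tau^2 .$$
We have $2\lambda|\mathcal G|\le\beta/(1+\varepsilon)^2$, and in particular $|\mathcal G|\le J/2$ for large $n$. Taking $j=|\hat{\mathcal S}|+|\mathcal G|$ in (7) gives
$$1\le(1+o(1))(1-\beta)\,e^{\beta/(1+\varepsilon)^2}.$$
Since $1-\beta\le e^{-\beta}$, this forces $\beta=o(1)$. Consequently,
$$\|x_{\hat{\mathcal S}^c}\|^2+\tau^2\le\Psi(\vartheta)+o(\rho),\qquad \Psi(u):=\sum_i(1+v_i^2)\,x_i^2\,\mathbf 1\{v_i|x_i|<u\}.$$

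For fixed $u=O(\rho)$, the choice of density gives $\mathbb E\Psi(u)\le u\|x\|_1/\alpha\le u/\alpha$. The $i$th summand lies in $[0,(1+\Lambda^2)x_i^2]$ and vanishes unless $|x_i|<\Lambda u$. The squared ranges of the summands therefore add up to $O(\rho^3)$. By Hoeffding's inequality and a union bound over the possible values of $\vartheta$,
$$\Psi(\vartheta)\le\vartheta/\alpha+\varepsilon\rho$$
except with probability $O(e^{-c'R})$, for some $c'>0$. When this holds,
$$\begin{aligned}
\|\hat X-x\|^2&\le\frac{(1+\varepsilon)\sqrt{2\lambda}}{\alpha}\,\tau-\tau^2+\Big(1+\frac1\alpha\Big)\varepsilon\rho+o(\rho)\\
&\le\Big(\frac{(1+\varepsilon)^3}{2\alpha^2}+\Big(1+\frac1\alpha\Big)\varepsilon+o(1)\Big)\rho .
\end{aligned}$$
The coefficient approaches $2/\pi^2$ as $\Lambda\to\infty$ and $\varepsilon\to0$. This proves the claim about $D_n$.

For the expectation, project $\hat X$ onto the $\ell_1$ ball. This does not increase the error, and it bounds the squared error by $4$. The failure event then contributes $o(\rho)$. ∎

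*Proof of the lower bound in Theorem 3.* Fix $h>0$. For $l\in\mathbb Z$, put
$$a_l=e^{-hl},\qquad \varphi_l=e^{-a_l^2/2},\qquad k_l=\lfloor2hR\varphi_l\rfloor,\qquad b=h\sum_la_l\varphi_l .$$
With independent uniform positions $T_{l,i}\in\{1,\dots,n\}$, define
$$X=s\sum_l\sum_{i=1}^{k_l}a_le_{T_{l,i}},\qquad s=\frac1{2Rb}.$$
Then $\|X\|_1\le1$. Take any sequence of schemes. By projection we may assume $\|\hat X\|_1\le1$, so the list $\mathcal L=\{i:|\hat X_i|>1/m\}$ has fewer than $m$ elements. By exchangeability, $q_l=\Pr(T_{l,i}\in\mathcal L)$ does not depend on $i$. Set $q_l=0$ if $k_l=0$.

The sequence $k_l$ is nondecreasing, and the terms with $i\le k_{l-1}$ form $e^{-h}$ times a copy of $X$. Let $T$ collect the other positions, of which there are at most $2hR$. Lemma 2 gives
$$I(T;\Phi X\mid\omega)\le mh=hR\log(n/m).$$
The positions are independent, so their individual mutual informations add up to at most this amount. By Fano's inequality, a position at level $l$ contributes at least $q_l\log(n/m)-\log2$. Hence
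$$\sum_l(k_l-k_{l-1})\,q_l\le(1+o(1))\,hR. \tag{19}$$

The function $u\mapsto(u-1/m)_+^2$ is superadditive on $[0,\infty)$. So, even when positions coincide,
$$\mathbb E\|\hat X-X\|^2\ge s^2\sum_lk_l(1-q_l)\Big(a_l-\frac1{ms}\Big)_+^2 . \tag{20}$$
Here $ms=\log(n/m)/(2b)\to\infty$.

Pass to a subsequence that attains $\liminf R\,\mathbb E\|\hat X-X\|^2$ and on which every $q_l$ converges, say to $\bar q_l$. Fatou's lemma and (19) give $\sum_l(\varphi_l-\varphi_{l-1})\bar q_l\le\frac12$. We also have
$$\sum_l(\varphi_l-\varphi_{l-1})=1,\qquad \varphi_l-\varphi_{l-1}\le\tfrac12(e^{2h}-1)\,a_l^2\varphi_l .$$
It follows that $\sum_la_l^2\varphi_l(1-\bar q_l)\ge1/(e^{2h}-1)$. Applying Fatou's lemma to (20) yields
$$\liminf R\,\mathbb E\|\hat X-X\|^2\ge\frac1{4b^2}\cdot\frac{2h}{e^{2h}-1}.$$
As $h\to0$, $b\to\int_0^\infty e^{-w^2/2}\,dw=\sqrt{\pi/2}$, and the right side tends to $1/(2\pi)$. The worst-case risk is at least this average risk. ∎

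## 5. RELATED PRIOR WORK AND CONCLUSION

The tradeoff in [1, 2] is an achievability result for a fixed number of nonzero entries. Sharp thresholds for strictly sparse signals in noise appear in [3] and, for Gaussian matrices, in [14, 15]. For compressible signals, the order of the uniform recovery error follows from Gelfand width estimates going back to Kashin, Garnaev and Gluskin; see [7]. Instance optimality in probability was studied in [6], and lower bounds up to constants were proved in [11, 13]. For non-adaptive randomized approximation of $\ell_p$ balls, [9] gives a dimension-dependent lower bound. The recent paper [10] settles the order for $p\ge2$ and leaves $1\le p<2$ as a conjecture. The closest result with exact constants is [8], which fixes both the matrix ensemble and the decoder. We know of no earlier exact constant for these balls, with $p<2$, over all schemes.

Several of our ingredients have precedents.

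- Geometrically scaled signals and successive subtraction were used for lower bounds in [11, 12]. Those arguments pass through communication complexity and lose constant factors.
- Geometric amplitudes are also the power allocation used for successive decoding in [19].
- Lemma 2 expresses the fact that a self-similar measure cannot have dimension above that of the ambient space; compare the projection entropy of [18].
- Multiplicative penalties like (2) are used in model selection with unknown variance [16]. Risks that grow exponentially in $k\log(n/k)/m$ were identified in [17].
- Random scaling of coordinates appears in precision sampling [20].

Our converse is exact for two reasons. Self-similarity bounds the information without any estimate on the matrix. Also, every remainder of the geometric signal stays in the class after rescaling, so even a slightly useful decoder can be iterated until it reveals almost all of the leading positions.

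We conclude that Gaussian measurements followed by partial support recovery are asymptotically optimal, constant included, for reliable noiseless recovery of the classes in Corollaries 1 and 2. The exact constant for the expected error in Theorem 3 remains open. So do the exact tradeoff with measurement noise, the case of non-monotone classes such as weak $\ell_p$ balls, and attaining (5) in polynomial time when $R\to\infty$.
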